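# What Convolutional Kernel Networks Can Count in a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which subgraphs can be counted by graph convolutional kernel networks, and more generally by networks that aggregate node features along paths. Whatever the depth and the bound on the path length, a pattern can be counted only if it is a path, has at most four edges, or is a star plus at most one edge. All these patterns can indeed be counted. Beyond length four, longer paths therefore add no countable pattern other than themselves, and no such network detects pentagons or hexagons in all graphs. We also classify homomorphism counts, and show that on graphs of girth at least $g$ the countable cycles are exactly those of length below $3g/2$. Finally, using all paths does not give a complete kernel: two non-isomorphic graphs with 79 vertices and maximum degree four have the same representation for every path length and every depth.

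## 1. Introduction

Graph kernels and graph neural networks (GNNs) describe a graph through its local substructures. A natural measure of their expressiveness is thus the set of substructures that they can count. For neighborhood aggregation, this set is known. Such models are bounded by the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019), which counts only stars and pairs of disjoint edges (Arvind et al., 2020).

To go further, Chen, Jacob and Mairal (2020) introduced graph convolutional kernel networks (GCKNs), which aggregate over paths of length $k$ instead of neighbors. The same mechanism underlies later path networks (Michel et al., 2023; Graziani et al., 2024). Enumerating the paths has a cost exponential in $k$, which is accepted in the hope of capturing larger rings and subtrees. Longer paths do separate more graphs. To our knowledge, however, it was not known which patterns they count, nor whether unrestricted length and depth would identify every graph.

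In this paper, we answer both questions. We classify all subgraph, induced subgraph and homomorphism counts that a GCKN determines. Except for the paths themselves, the answer does not depend on $k$ once $k\ge4$. We then construct explicit graphs that remain indistinguishable without any bound on length or depth, including a pair for models that annotate paths with distances.

**Notation.** Graphs are finite, simple and undirected. They carry no attributes, which only strengthens the negative results. We write $\mathcal P_m(G,u)$ and $\mathcal W_m(G,u)$ for the paths and the walks with $m$ edges that start at $u$. The path and the cycle with $m$ edges are $P_m$ and $C_m$.

A *block* is a single edge $K_2$ or a 2-connected graph. The blocks of a graph are its maximal subgraphs of this kind. A block is *small* if it has at most four edges, that is, if it is $K_2$, $C_3$ or $C_4$, and *large* otherwise. A *theta graph* consists of two vertices joined by three internally disjoint paths, called branches. The smallest one is the diamond $D$, which is $K_4$ minus an edge.

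We denote by $\hom(F,G)$ and $\mathrm{inj}(F,G)$ the numbers of homomorphisms and injective homomorphisms from $F$ to $G$. For a partition $\rho$ of $V(F)$ into independent sets, the *quotient* $F/\rho$ is obtained by identifying each class to one vertex and merging parallel edges.

## 2. Related Work on Path Kernels and Counting

**Path kernels and path networks.** Computing the kernel that counts all paths is NP-hard (Gärtner et al., 2003). Quintas and Slater (1981) gave non-isomorphic graphs with matching numbers of paths from each vertex, which concerns a single layer. Michel et al. (2023) proved that iterated path aggregation is strictly stronger than WL. Graziani et al. (2024) showed that it counts cycles when each path is annotated with the neighbors of its first vertex, and that this annotated model is incomparable with higher-order WL tests. Our results show that the annotation cannot be dropped.

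**Exact counting power.** The WL tests correspond to homomorphism counts from graphs of bounded treewidth (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) obtained similar descriptions for several GNNs. In these settings, a subgraph is countable exactly when the homomorphism counts of all its quotients are (Neuen, 2024; Lanzinger and Barceló, 2024; Zhang et al., 2024). This principle fails for GCKNs, which count $P_5$ but not the homomorphisms from its quotient $C_5$.

**Tools.** The signed walk counts used below are the coefficients of the lace expansion (Brydges and Spencer, 1985). Their additivity is closely related to the formulas of Gilch and Müller (2017) for self-avoiding walks on free products. Lemma 4 is a vertex-transitive counterpart of the independence of connected subgraph densities (Erdős, Lovász and Spencer, 1979). The graphs of Theorem 3 use the parity gadget of Cai, Fürer and Immerman (1992).

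## 3. Counting Power of Graph Convolutional Kernel Networks

In this section, we describe the information retained by the model and state our main results. Proofs are given in the appendix.

### 3.1. From Feature Maps to Colors

We consider the GCKN that concatenates all lengths up to $k$ at each layer. Starting from a constant map $\varphi_0$, let

$$\varphi_{j+1}(u)=\bigoplus_{m=0}^k\ \sum_{p\in\mathcal P_m(G,u)}\phi^{\rm path}\big(\varphi_j(p_0),\dots,\varphi_j(p_m)\big),\qquad \Phi_j(G)=\sum_u\varphi_j(u),$$

where $\phi^{\rm path}$ is the Gaussian kernel mapping on the relevant space.

**Definition 1 (Path equivalence).** Let $c_0$ be constant, and let $c_{j+1}(u)$ be the multiset of sequences $(c_j(p_0),\dots,c_j(p_m))$ over all $p\in\mathcal P_m(G,u)$ with $0\le m\le k$. We write $G\equiv_kG'$ if both graphs have the same multiset of colors $c_j$ for every $j$. A function of graphs is *$k$-computable* if it takes equal values whenever $G\equiv_kG'$.

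**Lemma 1.** *We have $G\equiv_kG'$ if and only if $\Phi_j(G)=\Phi_j(G')$ for all $j$.*

Variants with Nyström approximations, learned filters, other pooling operations, or a single length per layer also compute functions of the colors. Our negative results apply to all of them. In our positive results, the required depth depends only on the pattern.

### 3.2. Paths of Bounded Length

**Theorem 1 (Subgraph counts).** *Let $k\ge4$, and let $F$ have no isolated vertex. The number of copies of $F$ is $k$-computable if and only if one of the following holds:*

*(i) $F$ has at most four edges;*

*(ii) some vertex of $F$ meets all its edges but at most one;*

*(iii) $F$ is a path with at most $k$ edges.*

*For an arbitrary graph $F$, the number of induced copies is $k$-computable if and only if $F$ has at most three vertices.*

In particular, the only countable trees are paths, stars, and stars with one subdivided edge. The only countable cycles are triangles and squares.

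**Theorem 2 (Homomorphism counts and detection).** *Let $k\ge4$. The function $\hom(F,\cdot)$ is $k$-computable if and only if all blocks of $F$ are small. If $F$ has a large block, there are moreover vertex-transitive graphs $G\equiv_kG'$ such that $G'$ contains $F$ and $G$ does not.*

The relation $\equiv_k$ nevertheless keeps getting finer: for $k\ge2$, two copies of $C_{k+1}$ and one copy of $C_{2k+2}$ are first separated at length $k+1$. By Theorem 2, no family of homomorphism counts describes this gain beyond $k=4$.

**Why the threshold is at five edges.** On a vertex-transitive graph with $n$ vertices, the network sees only $n$ and the numbers $p_1,\dots,p_k$ of paths from a vertex. We replace these by equivalent quantities $\pi_1,\dots,\pi_k$, which are linear in the block densities $x_B=\mathrm{inj}(B,G)/n$. Up to length four, each length introduces at most one new block, whose density can be solved for. Length five introduces two:

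$$\pi_5=x_{K_2}-5x_{C_3}+3x_{C_4}-x_{C_5}+3x_D .$$

Diamonds can thus conceal pentagons. Longer paths do not resolve the ambiguity, because each new equation $\pi_m$ brings a new unknown $x_{C_m}$.

### 3.3. Paths of Unbounded Length

The graphs in Theorem 2 depend on $k$, so they say nothing about the kernel that uses every path of its input. We now treat this case. We also consider *distance annotations*, where $c_j(p_i)$ in Definition 1 is replaced by the pair $(c_j(p_i),\mathrm{dist}(u,p_i))$.

**Theorem 3 (The all-paths kernel is incomplete at every depth).** *For each of the following properties, there is a pair of non-isomorphic connected graphs that has this property and satisfies $G\equiv_kG'$ for all $k$.*

*(a) The graphs have 26 vertices, and exactly one of them contains $K_7$.*

*(b) The graphs have 79 vertices and maximum degree four, and the two-dimensional folklore WL test separates them.*

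*(c) The graphs have 118 vertices, and remain equivalent for all $k$ with distance annotations.*

By (b), the all-paths kernel misses information that a polynomial-time test recovers, even under the degree bound typical of organic molecules.

## 4. Model Interpretation

Chen et al. (2020) found six-membered rings among the motifs extracted from their model. This is compatible with Theorem 1, since many molecules have no ring of size three or four.

**Theorem 4 (Ring counting).** *Let $L\ge g\ge3$. If $L<3g/2$, the number of $L$-cycles is $L$-computable among graphs of girth at least $g$. If $L\ge3g/2$, then for every $k$ there are graphs $G\equiv_kG'$ of girth at least $g$ of which exactly one contains $C_L$.*

Rings of size five, six and seven are thus countable at girth five. Hexagons cease to be countable once squares are allowed.

**Scope of the results.** The degrees of our counterexamples for Theorems 1, 2 and 4 depend on $k$. We do not settle whether pentagons can be counted when the path length may grow with the degree or the size of the graph. Among the negative results, only Theorem 3(c) covers distance annotations.

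# Appendix

Appendix A expands path counts over blocks and proves all the positive statements. Appendix B constructs vertex-transitive graphs with prescribed blocks, and completes the proofs of Theorems 2 and 4. Appendices C and D complete the proofs of Theorems 1 and 3.

## A. Useful Results about Paths and Blocks

We use the classical inversion formula (Lovász, 2012, Chapter 5)

$$\mathrm{inj}(F,G)=\sum_\rho\mu(\rho)\hom(F/\rho,G),\qquad \mu(\rho)=\prod_{S\in\rho}(-1)^{|S|-1}(|S|-1)!,\tag{1}$$

where $\rho$ ranges over the partitions of $V(F)$ into independent sets. The sign of $\mu(\rho)$ is $(-1)^{|V(F)|-|V(F/\rho)|}$. The number of copies of $F$ in $G$ is $\mathrm{inj}(F,G)/|\mathrm{Aut}\,F|$.

*Proof of Lemma 1.* The Gaussian kernel is strictly positive definite, so $\phi^{\rm path}$ maps distinct points to linearly independent vectors. By induction, $\varphi_j(u)$ and $c_j(u)$ determine each other. Hence the multiset of colors $c_j$ determines $\Phi_j(G)$. Conversely, the component $m=0$ of $\Phi_{j+1}(G)$ determines this multiset. ∎

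### A.1. A Signed Count of Walks

Let $w=(w_0,\dots,w_m)$ be a walk with $m\ge1$. Its *trace* is the subgraph formed by its edges. A set $S\subseteq\{1,\dots,m-1\}$ is *admissible* if cutting $w$ at the times in $S$ leaves only paths, where consecutive pieces share the vertex at the cut. Define

$$\omega(w)=\sum_{S\text{ admissible}}(-1)^{|S|}.$$

This number depends only on which entries of $w$ are equal.

**Lemma 2.** *We have $\omega(w)=0$ unless the trace of $w$ is a block. If $w$ traverses each edge of its trace once, then $\omega(w)=-1$ when the trace is a cycle, and $\omega(w)=1$ when it is a theta graph.*

*Proof.* If the trace is not a block, two consecutive edges $w_{i-1}w_i$ and $w_iw_{i+1}$ lie in different blocks. Then $w_i$ separates $w_{i-1}$ from $w_{i+1}$ in the trace. A piece that ends at time $i$ and a piece that starts at time $i$, if both are paths, therefore meet only in $w_i$. Their concatenation is a path. Adding or removing $i$ thus preserves admissibility, and the sum cancels.

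For a cycle, exactly the nonempty sets are admissible, which gives $-1$.

For a theta graph, $w$ runs through the three branches in turn. Let $a$ and $b$ be the lengths of the first two. The only coincidences are $w_0=w_{a+b}$ and $w_a=w_m$. Hence $S$ is admissible if and only if it meets both $I=\{1,\dots,a+b-1\}$ and $I'=\{a+1,\dots,m-1\}$. The sum of $(-1)^{|S|}$ over the sets avoiding a given set $T$ is $1$ if $T=\{1,\dots,m-1\}$, and $0$ otherwise. Among $\emptyset$, $I$, $I'$ and $I\cup I'$, only the last is the full set. Inclusion-exclusion gives $\omega(w)=1$. ∎

### A.2. Proof of the Positive Statements

Call a real node function *readable* on a class of graphs if, for some $j$, it is a fixed function of $c_j(u)$ throughout the class. Readable functions are closed under linear combinations and products. For $m\le k$, they are also closed under

$$T_m(h_0,\dots,h_m)(u)=\sum_{p\in\mathcal P_m(G,u)}\prod_ih_i(p_i).$$

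The same holds for

$$\Omega_m(h_0,\dots,h_m)(u)=\sum_{w\in\mathcal W_m(G,u)}\omega(w)\prod_ih_i(w_i).$$

Indeed, the sum over the walks for which a fixed set $S$ is admissible is a composition of operators $T_\ell$.

Identify $V(C_m)$ with $\mathbb Z_m$, and let

$$Z_m(h_0,\dots,h_{m-1})(u)=\sum_\iota\prod_ih_i(\iota(i)),$$

where $\iota$ ranges over the injective homomorphisms $C_m\to G$ with $\iota(0)=u$.

**Lemma 3.** *On graphs of girth at least $g$, the operator $Z_m$ preserves readability whenever $3\le m\le k$ and $m<3g/2$.*

*Proof.* A 2-connected graph that is not a cycle contains a theta graph. Summing the lengths of its three cycles shows that such a theta graph has at least $3g/2$ edges. By Lemma 2, the only walks contributing to $\Omega_m(h_0,\dots,h_{m-1},1)$ therefore have an edge or a cycle as their trace.

Walks on a single edge contribute a multiple of $T_1$, applied to products of the $h_i$. A walk whose trace is an $\ell$-cycle is uniquely of the form $\iota\circ v$. Here $\iota$ is as in the definition of $Z_\ell$, and $v$ is a walk with trace $C_\ell$ that begins with $0,1$. Each $v$ contributes $\omega(v)Z_\ell$, applied to products of the $h_i$.

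For $\ell=m$ there is a single such $v$, and it contributes $-Z_m(h_0,\dots,h_{m-1})$. All other terms are readable by induction on $m$, so this one is too. ∎

**Theorem 4.** If $L<3g/2$, apply Lemma 3 to $\mathrm{inj}(C_L,G)=\sum_uZ_L(1,\dots,1)(u)$.

**Theorem 2.** Taking $g=3$ shows that $Z_3$ and $Z_4$ preserve readability on all graphs. Let $F$ be connected and rooted, with small blocks. We show by induction on its number of edges that the number of homomorphisms sending the root to $u$ is readable.

This number is a product over the blocks $B$ containing the root. Each factor is a sum over the rooted homomorphisms $B\to G$, weighted at the other vertices of $B$ by functions that are readable by induction. Split this sum according to which vertices have the same image. The only proper quotients of small blocks are $P_1$ and $P_2$. Each part is therefore obtained from $T_1$, $Z_3$, $Z_4$ and products.

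Summing over $u$, and multiplying over connected components, gives $\hom(F,G)$ for every $F$ with small blocks.

**Theorem 1.** Conditions (i) and (ii) pass to quotients and force all blocks to be small, so (1) applies. In case (iii), one layer counts the paths. Induced counts on at most three vertices are linear combinations of homomorphism counts from graphs on at most three vertices.

## B. Vertex-Transitive Graphs with Prescribed Blocks

Fix $R\ge k\ge4$, and let $\mathcal B$ be the finite set of blocks with at most $R$ edges, up to isomorphism. For a vertex-transitive graph $G$ with $n$ vertices, put

$$x_B=\frac{\mathrm{inj}(B,G)}n,\qquad t_B=\frac{\hom(B,G)}n,\qquad p_m=\frac{\mathrm{inj}(P_m,G)}n,\qquad \pi_m=\sum_{w\in\mathcal W_m(G,u)}\omega(w).$$

All vertices of $G$ have the same color at every layer. Two such graphs with the same $n,p_1,\dots,p_k$ are therefore $\equiv_k$-equivalent.

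Summing first over the cut set $S$ gives

$$\pi_m=\sum_{r\ge1}(-1)^{r-1}\sum_{\substack{m_1+\dots+m_r=m\\ m_i\ge1}}p_{m_1}\cdots p_{m_r}.$$

This system is triangular, so $(p_1,\dots,p_k)$ and $(\pi_1,\dots,\pi_k)$ are polynomial functions of each other. Grouping the walks by their trace instead, Lemma 2 gives

$$\pi_m=\sum_{B:\,|E(B)|\le m}\gamma_{m,B}\,x_B .\tag{2}$$

Here $\gamma_{m,B}$ is the sum of $\omega(w)$ over the walks of length $m$ with trace $B$, divided by $|\mathrm{Aut}\,B|$. In particular, $\pi_1=-\pi_2=x_{K_2}$ and $\gamma_{m,C_m}=-1$. Also, $\gamma_{m,\Theta}>0$ for each theta graph $\Theta$ with $m$ edges.

### B.1. The Construction

**Lemma 4.** *For every vector $a$ of nonnegative integers indexed by $\mathcal B$, there is a finite vertex-transitive graph $G(a)$ with*

$$x_B=\sum_{H\in\mathcal B}a_H\,\mathrm{inj}(B,H)\qquad\text{for all }B\in\mathcal B.\tag{3}$$

*Proof.* Let $U$ be the disjoint union of $a_H$ copies of each $H$, and consider the free group on symbols $y_v$ for $v\in V(U)$. Free groups are residually finite. There is thus a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $2R$ is trivial.

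For each $g\in\Gamma$ and each component $H$ of $U$, place a copy of $H$ on $\Gamma$ by the injective map $v\mapsto gy_v$. Call this copy a *tile*. Let $G(a)$ be the union of the tiles, with vertex set $\Gamma$. Left multiplication shows that it is vertex-transitive.

Consider the incidence graph between points of $\Gamma$ and tiles. A cycle of length $2\ell$ in it yields

$$y_{u_1}^{-1}y_{v_1}\cdots y_{u_\ell}^{-1}y_{v_\ell}=1,$$

where the $j$-th tile is entered at its vertex $u_j$ and left at its vertex $v_j$. We have $u_j\ne v_j$. We also have $v_j\ne u_{j+1}$, since a point and the vertex of $U$ that it represents determine the tile. The word is therefore reduced, and $\ell>R$.

It follows that each edge of $G(a)$ lies in exactly one tile. Suppose that a cycle with at most $R$ edges used several tiles. Cutting it wherever the tile changes would give a closed non-backtracking walk of length at most $2R$ in the incidence graph, which is impossible.

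Any two edges of a 2-connected graph lie on a common cycle. Hence every copy of a block $B\in\mathcal B$ lies in exactly one tile. Each component of $U$ gives $|\Gamma|$ tiles, and (3) follows. ∎

Taking disjoint copies multiplies $n$ by any positive integer without changing the densities. We always do so to give two such graphs the same number of vertices.

### B.2. Undetectable Patterns

Through (2) and (3), the $x_B$ and $\pi_m$ are rational linear forms in $a$. Call $\delta\in\mathbb Z^{\mathcal B}$ a *relation* if $\pi_m(\delta)=0$ for all $m\le k$. The positive and negative parts of a relation satisfy

$$G(\delta^+)\equiv_kG(\delta^-).$$

Let $e_H$ denote the unit vectors, and put $e'_j=e_{C_j}-j\,e_{K_2}$. The only nonzero density of $e'_j$ is $x_{C_j}=2j$. Thus $\pi_i(e'_j)=0$ for $i<j$, and $\pi_j(e'_j)=-2j$. Any integer vector can therefore be completed to a relation. We add rational multiples of $e_{K_2},e'_3,\dots,e'_k$ in this order, and then multiply by a positive common denominator.

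In the next two proofs we may increase $k$ and $R$ freely.

*Proof of the negative part of Theorem 4.* Let $L\ge3g/2$ and $k\ge L$. Take a theta graph $\Theta$ with $L$ edges whose branches are as equal as possible. Its girth is $\lfloor2L/3\rfloor\ge g$, and its three cycles have lengths $j_1,j_2,j_3<L$. The vector

$$e_\Theta-e'_{j_1}-e'_{j_2}-e'_{j_3}-L\,e_{K_2}$$

has $x_\Theta>0$ and all other densities zero. Hence it has $\pi_i=0$ for $i<L$, and $\pi_L>0$.

Completing it to a relation $\delta^\Theta$ uses a positive multiple of $e'_L$, and multiples of $e'_j$ with $j>L$. The entries of $\delta^\Theta$ at $\Theta$ and $C_L$ are therefore positive. Its negative entries are at $K_2$ or at cycles of other lengths, and every block in its support has girth at least $g$. By (3), both resulting graphs have girth at least $g$, and only one contains $C_L$. ∎

*Proof of the detection statement in Theorem 2.* Let $B$ be a large block of $F$, and let $v=|V(F)|\ge4$. Assume $k\ge\binom v2$, and complete $e_{K_v}$ to a relation $\delta$. If $B=C_L$, add a large multiple of the relation $\delta^\Theta$ above, with $g=3$, so that $\delta_{C_L}\ge0$.

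Then $G(\delta^+)$ contains $K_v$, and hence $F$. The support of $\delta^-$ consists of edges and cycles different from $B$. By (3), the graph $G(\delta^-)$ contains no copy of $B$. ∎

### B.3. A Constraint on Every Computable Count

Let $G$ be vertex-transitive and let $Q$ be connected. Exactly $\hom(Q,G)/n$ homomorphisms send a given vertex of $Q$ to a given vertex of $G$. Decomposing at cut vertices, we obtain for any graph $Q$ with $c$ components

$$\hom(Q,G)=n^c\prod_{B\text{ block of }Q}t_B .\tag{4}$$

The linear map $a\mapsto x$ in (3) is triangular with respect to the number of edges, and has nonzero diagonal. By (1) and (4), each $x_B$ equals $t_B$ plus a polynomial in the variables $t_{B'}$ of blocks with fewer vertices. Thus $a$, $x$ and $t$ are three coordinate systems for the same polynomial ring. By Lemma 4, an identity in this ring holds as soon as it holds on all vertex-transitive graphs.

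Let $F$ have $m$ edges and no isolated vertex, and let $B$ be a block with $m$ edges. Define

$$W(F,B)=\sum_{\rho:\,F/\rho\cong B}\mu(\rho).$$

All terms have the same sign, so $W(F,B)\ne0$ exactly when $B$ is a quotient of $F$. In particular, $W(P_m,B)\ne0$ exactly when $B$ has an Euler trail, open or closed. Equations (1) and (4) give

$$p_m=\sum_{B:\,|E(B)|=m}W(P_m,B)\,t_B+\big(\text{a polynomial in the }t_{B'}\text{ with }|E(B')|<m\big).\tag{5}$$

**Proposition 1.** *Let $f$ be a $k$-computable linear combination of functions $\hom(Q,\cdot)$ with $|E(Q)|\le R$, and let $\hat f(n,t)$ be its polynomial given by (4). Let $m$ be the largest number of edges of a block whose variable occurs in $\hat f$, and assume $m\ge3$. Then $m\le k$, and there is a nonzero polynomial $h$ such that*

$$\frac{\partial\hat f}{\partial t_B}=W(P_m,B)\,h\qquad\text{for every block $B$ with $m$ edges.}$$

*Proof.* Write $\hat f$ in the coordinates $a$, and let $\delta$ be a relation. Computability gives $\hat f(n,a+\delta)=\hat f(n,a)$ whenever the entries of $a$ are large integers and $n$ is a common multiple of the orders of $G(a)$ and $G(a+\delta)$. This is therefore a polynomial identity.

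A polynomial that is invariant under translation by $\delta$ is constant in the direction $\delta$. The relations span the common kernel of the rational forms $\pi_1,\dots,\pi_k$. Hence $\hat f$ is a polynomial in $n$ and these forms, and thus in $n,p_1,\dots,p_k$.

Since $p_2=p_1^2-p_1$, we may write $\hat f=\Psi(n,p_1,p_3,\dots,p_M)$, where $M\le k$ and $\Psi$ depends on its last argument. We have $M\ge3$ because $m\ge3$. The arguments of $\Psi$ are algebraically independent: $p_1=t_{K_2}$, and by (5) each later $p_j$ contains the new variable $t_{C_j}$. Consequently, $h=(\partial\Psi/\partial p_M)(n,p_1,p_3,\dots,p_M)$ is nonzero.

By (5), no block with more than $M$ edges occurs in $\hat f$. For a block $B$ with $M$ edges, the chain rule gives $\partial\hat f/\partial t_B=W(P_M,B)\,h$. This is nonzero for $B=C_M$, so $M=m$. ∎

*End of the proof of Theorem 2.* Suppose that $f=\hom(F,\cdot)$ is $k$-computable and that the largest block of $F$ has $m\ge5$ edges. Take $R\ge|E(F)|$, and let $\Theta$ be a theta graph with $m$ edges. Both $C_m$ and $\Theta$ have Euler trails. By Proposition 1, the derivatives of $\hat f$ with respect to $t_{C_m}$ and $t_\Theta$ are nonzero and proportional. This is impossible, because $\hat f$ is a monomial. ∎

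## C. Proof of Theorem 1

Let $m(F)$ be the largest number of edges in a block of a quotient of $F$. We first prove two combinatorial lemmas, using repeatedly that a quotient of a quotient is a quotient.

### C.1. Useful Results on Quotients

**Lemma 5.** *If $F$ satisfies neither (i) nor (ii), then $m(F)\ge5$.*

*Proof.* We first find a five-edge subgraph $H$ that has $C_5$ or $D$ as a quotient.

Suppose that some vertex $c$ has degree at least three. Let $H$ consist of three edges at $c$, whose other ends form a set $N$, and of two edges avoiding $c$. If these two edges are disjoint, one of their four ends lies outside $N$. Identify it with an end of the other edge. The two edges now form a path on a set $T$ of three vertices. The vertices of $N\setminus T$ are leaves, and identifying them bijectively with those of $T\setminus N$ gives $D$.

If all degrees are at most two, let $H$ consist of any five edges. If $H$ is $C_5$ or a disjoint union of paths, it has the quotient $C_5$. Otherwise, it is a square with one separate edge, or a triangle with two separate edges. It then has the quotient $D$.

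Now extend the chosen partition of $V(H)$ by singletons to $V(F)$. As long as a class contains two non-adjacent vertices, identify them. This produces a quotient $Q$ of $F$ in which every class is a clique. Contracting these cliques shows that $C_5$ or $D$ is a minor of $Q$. A 2-connected minor of $Q$ is a minor of one of its blocks, so some block of $Q$ has at least five edges. ∎

**Lemma 6.** *Let $F$ have no isolated vertex, and let $m=m(F)\ge5$. If $C_m$ is a block of a quotient of $F$, then $F$ is $C_m$ or a disjoint union of paths with $m$ edges in total.*

*Proof.* We claim that any quotient $Q$ containing a cycle $C$ of length at least $m$ is equal to $C_m$. By maximality of $m$, the cycle $C$ is a block and has length $m$. Suppose that an edge joins $c\in C$ to $y\notin C$. Then $y$ has no other neighbor on $C$, and identifying $y$ with a vertex two steps from $c$ along $C$ creates a chord. An edge in another component can likewise be turned into a chord. Both cases contradict the maximality of $m$, which proves the claim.

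There is thus a homomorphism from $F$ to $C_m$ that covers every edge. If it does not lift to the infinite path $\mathbb Z$, some cycle of $F$ has nonzero winding number. This cycle has length at least $m$, and the claim gives $F=C_m$.

If it lifts, each component of $F$ covers at most as many edges of $C_m$ as its diameter. The diameters therefore sum to at least $m$. Choose shortest paths of positive lengths, in distinct components, with total length $m$. Identify the end of each with the start of the next, cyclically. This quotient contains an $m$-cycle, so it equals $C_m$. Hence the chosen paths contain every vertex of $F$. Since shortest paths have no chords, they also contain every edge. ∎

### C.2. Necessity of the Three Conditions

Suppose that $f=\mathrm{inj}(F,\cdot)$ is $k$-computable and that (i) and (ii) fail. Take $R\ge|E(F)|$. By Lemma 5, we have $m=m(F)\ge5$.

No cancellation occurs when we substitute (4) into (1). Indeed, the monomial $n^c\prod t_B$ of a quotient determines its number of vertices, $c+\sum(|V(B)|-1)$, and hence the sign of $\mu(\rho)$. The blocks whose variables occur in $\hat f$ are thus exactly the blocks of quotients of $F$.

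By Proposition 1, we have $m\le k$, and $t_{C_m}$ occurs in $\hat f$. By Lemma 6, the graph $F$ has exactly $m$ edges, and is a cycle or a disjoint union of $r$ paths. For a block $B$ with $m$ edges, we then have $\partial\hat f/\partial t_B=nW(F,B)$. Proposition 1 gives a constant $\lambda\ne0$ such that

$$W(F,B)=\lambda\,W(P_m,B)\qquad\text{for all blocks $B$ with $m$ edges.}\tag{6}$$

It remains to exclude the cycle and the case $r\ge2$.

**The cycle.** A quotient of $C_m$ with $m$ edges has only even degrees. A theta graph with $m$ edges therefore violates (6).

**Several paths, with $m\ge6$.** Split the components of $F$ into two nonempty groups, with $a\le b$ edges in total. The edges of $K_4$ can be partitioned into two trails in each of the following ways:

$$(12,\ 314234),\qquad(123,\ 24134),\qquad(1234,\ 2413).$$

Their lengths are $(1,5)$, $(2,4)$ and $(3,3)$. Hence some subdivision $B$ of $K_4$ splits into two trails of lengths $a$ and $b$. Cutting these trails further shows that $B$ is a quotient of $F$. However, $B$ has four vertices of odd degree, so it has no Euler trail. This violates (6).

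**Several paths, with $m=5$.** Put

$$M(F,B)=|\mathrm{Aut}\,B|\,|W(F,B)|=\sum_\psi\ \prod_{v\in V(B)}\big(|\psi^{-1}(v)|-1\big)!,$$

where $\psi$ ranges over the homomorphisms $F\to B$ that are bijective on edges. We call the product the weight of $\psi$. The diamond has 12 directed Euler trails, so $M(P_5,D)=12$, while $M(P_5,C_5)=10$. Equation (6) thus requires $M(F,D)/M(F,C_5)=6/5$.

Every such map to $C_5$ has weight one. The first component can be placed in 10 ways, and the others are then ordered and oriented along the remaining arc. Thus

$$M(F,C_5)=10\cdot2^{r-1}(r-1)! .$$

To obtain maps to $D$, choose a directed Euler trail and lay the components along it, in any order and with any orientations. There are $12\cdot2^rr!$ choices. The map $\psi$ and the trail together determine the order and the orientations.

An Euler trail of $D$ is specified, up to reversal, by the branch along which it terminates at each of the two vertices of degree three. These two branches are distinct. At such a vertex, the fiber of $\psi$ has size two or three. If it has size two, then $\psi$ prescribes the terminating branch.

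Accordingly, a map with zero, one or two fibers of size three arises from at most 2, 4 or 12 directed trails. Its weight is respectively 1, 2 or 4, which is always at least a third of that number. Hence $M(F,D)\ge4\cdot2^rr!$, and

$$\frac{M(F,D)}{M(F,C_5)}\ge\frac{4r}5>\frac65\qquad\text{for }r\ge2 .$$

We conclude that $F=P_m$ with $m\le k$, which is (iii).

**Induced copies.** Let $F$ have $v\ge4$ vertices. Its number of induced embeddings is

$$\sum_{F'\supseteq F}(-1)^{|E(F')|-|E(F)|}\,\mathrm{inj}(F',\cdot),$$

where $F'$ ranges over the supergraphs of $F$ on the same vertex set. By (1), this is a combination of homomorphism counts from graphs with at most $v$ vertices, in which $K_v$ has a nonzero coefficient. If it were $k$-computable, Proposition 1 would force $t_{C_m}$ to occur for $m=\binom v2$. This is impossible, since $m>v$. ∎

## D. Proof of Theorem 3

Each construction has a small hub with several attachments. The two graphs differ by a parity that involves all the attachments. A path cannot cross the hub often enough to observe this parity, and symmetry prevents later layers from combining partial observations.

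**Lemma 7.** *Let $G$ and $G'$ have a common vertex set, partitioned into classes. Suppose that in each graph the class-preserving automorphisms are transitive on every class. Suppose also that each sequence of classes is followed by equally many paths in both graphs. Then $G\equiv_kG'$ for all $k$. The same holds with distance annotations, if the counts agree for annotated sequences.*

*Proof.* By transitivity, the number of paths from $u$ that follow a sequence starting in the class of $u$ is the total number for that sequence, divided by the size of the class. By induction, $c_j(u)$ depends only on the class of $u$ and is the same in both graphs. ∎

Below, $\varepsilon,\varepsilon',\eta$ range over $\{\pm1\}$. A class consists of all vertices with the same letter and the same subscript.

### D.1. Part (a)

Take vertices $h(\varepsilon)$ and $z_i(\varepsilon,\eta)$ for $i\in\mathbb Z_6$. For $\sigma\in\{\pm1\}^6$, let $G_\sigma$ have the edges

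$$h(\varepsilon)\sim z_i(\sigma_i\varepsilon,\eta),\qquad z_i(\varepsilon,\eta)\sim z_{i+1}(\varepsilon',\varepsilon\eta),$$

together with all edges between the classes $z_i$ and $z_j$ for $j\notin\{i-1,i,i+1\}$.

The seven classes are independent sets, so a copy of $K_7$ takes one vertex from each. Following $\eta$ around $\mathbb Z_6$ shows that such a copy exists exactly when $\prod_i\sigma_i=1$.

Choose signs $\alpha,\alpha_i,\lambda_i$ with $\lambda_{i+1}=\alpha_i\lambda_i$. There are two choices of $(\lambda_i)$ whenever $\prod_i\alpha_i=1$. The map

$$h(\varepsilon)\mapsto h(\alpha\varepsilon),\qquad z_i(\varepsilon,\eta)\mapsto z_i(\alpha_i\varepsilon,\lambda_i\eta)$$

sends $G_\sigma$ to $G_{\sigma'}$, where $\sigma_i'=\alpha\alpha_i\sigma_i$. Up to class-preserving isomorphism, $G_\sigma$ therefore depends only on $\prod_i\sigma_i$. Taking all $\alpha_i=\alpha$ gives automorphisms, and these are transitive on every class.

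A path has at most four edges at the hub $h$. For some $i$, its class sequence thus has no step between $h$ and $z_i$. Changing the sign of $\sigma_i$ does not change the number of paths following this sequence, so Lemma 7 applies.

### D.2. Part (b)

Let $\ell\ge4$ be even, and let $\sigma=(\sigma_i)_{i\in\mathbb Z_\ell}$ be permutations of $\mathbb Z_3$. With $j$ ranging over $\mathbb Z_3$, define $G_\sigma$ by the edges

$$\begin{aligned}
&h(j)\sim q_i(\sigma_i(j)), &&q_i(j)\sim r_i(j,\varepsilon),\\
&r_i(j,\varepsilon)\sim r_i(j+\varepsilon,-\varepsilon), &&r_i(j,\varepsilon)\sim s_i(\varepsilon),\\
&s_i(\varepsilon)\sim s'_i(\varepsilon), &&s'_i(\varepsilon)\sim z_i(\varepsilon,\eta),\\
&z_i(\varepsilon,\eta)\sim y_i(\eta), &&z_i(\varepsilon,\eta)\sim y_{i+1}(\varepsilon\eta).
\end{aligned}$$

This graph is connected and has $3+19\ell$ vertices. The hub vertices have degree $\ell$, the vertices $s$ and $y$ have degree four, and all others have degree three. Put $\mathrm{sgn}\,\sigma=\prod_i\mathrm{sgn}\,\sigma_i$. We compare two graphs of opposite signs.

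**Symmetries.** Choose a permutation $\tau$ of $\mathbb Z_3$, and permutations $\tau_i(j)=\alpha_ij+\beta_i$ whose signs $\alpha_i$ have product one. Choose signs $\lambda_i$ with $\lambda_{i+1}=\alpha_i\lambda_i$. Apply $\tau$ to the hub, and replace $j,\varepsilon,\eta$ by $\tau_i(j),\alpha_i\varepsilon,\lambda_i\eta$ in every vertex with subscript $i$. This sends $G_\sigma$ to $G_{\sigma'}$, where $\sigma_i'=\tau_i\sigma_i\tau^{-1}$.

Up to class-preserving isomorphism, $G_\sigma$ therefore depends only on $\mathrm{sgn}\,\sigma$. Since $\ell$ is even, the choice $\tau_i=\sigma_i\tau\sigma_i^{-1}$ is allowed for every $\tau$. It gives automorphisms, and these are transitive on every class.

**The two signs give different graphs.** The vertices $z$ are those of degree three with two neighbors of larger degree. The other letters are recognized by their degree and their distance to the vertices $z$.

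Each vertex $r_i(j,\varepsilon)$ determines an ordered pair of hub vertices, reached along $r,q,h$ and along $r,r,q,h$. This pair is $(\sigma_i^{-1}(j),\sigma_i^{-1}(j+\varepsilon))$. Call $z_i(\varepsilon,\eta)$ and $z_{i'}(\varepsilon',\eta')$ *compatible* if they lead, along $z,s',s,r$, to vertices with the same ordered pair. This happens exactly when

$$\varepsilon\,\mathrm{sgn}\,\sigma_i=\varepsilon'\,\mathrm{sgn}\,\sigma_{i'}.$$

Link two distinct compatible vertices if they have a common neighbor $y$. Each vertex $z_i$ has exactly two links, one to subscript $i+1$ and one to subscript $i-1$. Following the links once around $\mathbb Z_\ell$ multiplies $\eta$ by $\mathrm{sgn}\,\sigma$. The links thus form cycles of length $\ell$ for the positive sign, and of length $2\ell$ for the negative sign. The graphs are not isomorphic.

The link relation is built from adjacency, equality and degrees by composition, converse and Boolean operations. For $\ell=4$, it equals its own threefold composition exactly when the sign is positive. This property is expressible with three variables and counting quantifiers. Graphs that differ on such a sentence are separated by the two-dimensional folklore WL test (Cai et al., 1992).

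**The path counts agree.** Take $\ell=4$. Fix a class sequence, and let $N(\sigma)$ be the number of paths of $G_\sigma$ that follow it. By the symmetries, $N(\sigma)$ takes a value $N_+$ or $N_-$ according to $\mathrm{sgn}\,\sigma$.

We may assume that the hub occurs at most three times in the sequence, since otherwise both values are zero. There are then at most six steps at the hub. For some $i$, there is thus at most one step between $h$ and $q_i$.

Fix all permutations except $\sigma_i$. Whether a given vertex sequence with these classes is a path depends on $\sigma_i$ at most through its value at one point. Each such value is taken by one even and one odd permutation. Summing over vertex sequences gives

$$\sum_{\sigma_i}\mathrm{sgn}(\sigma_i)\,N(\sigma)=0.\tag{7}$$

The left side is $\pm3(N_+-N_-)$. Hence $N_+=N_-$, and Lemma 7 applies.

### D.3. Part (c)

Take $\ell=6$ in the previous construction, and add a vertex adjacent to all others, in a class of its own. The graphs have 118 vertices, keep their symmetries, and remain non-isomorphic. All distances are now at most two, so the annotations record only adjacency to the first vertex of the path.

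Fix an annotated class sequence in which the hub occurs at most three times.

If the sequence starts in the hub, it has at most five steps there. Choose $i$ with no step between $h$ and $q_i$. For a vertex sequence starting at $h(j)$, being a path does not depend on $\sigma_i$, and the annotations depend on $\sigma_i$ only through $\sigma_i(j)$.

Otherwise, the sequence has at most six steps at the hub. At least three indices $i$ then have at most one step between $h$ and $q_i$. Choose one for which the sequence does not start in $q_i$. The annotations do not depend on $\sigma_i$, and being a path depends on at most one of its values.

In both cases, (7) holds for the annotated counts, and Lemma 7 completes the proof. ∎
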